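\documentclass[11pt]{scrartcl}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}

\newcommand{\e}{\mathrm e}
\renewcommand{\i}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{On closed-form window functions for Shannon's sampling theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast an oversampled Shannon sampling series can converge if its kernel is a fixed bandlimited function in closed form, that is, an elementary function in the sense of Liouville.
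The usual closed-form frequency windows give algebraic error decay, and it has been suggested that nothing better is achievable in practice.
First we construct, for every positive oversampling parameter and every $c>0$, an infinitely differentiable frequency window whose kernel is elementary, is robust against bounded noise, and gives the truncation error $\mathcal O(\e^{-c\sqrt T})$ on $[-1,1]$ from $2T+1$ samples.
Our main result is that the square root cannot be improved.
Every elementary bandlimited function $f\ne0$ satisfies $\max_{[x,2x]}|f|\ge \e^{-c\sqrt x}$ for some $c>0$ and all $x\ge1$, although other bandlimited functions decay like $\e^{-|x|^\alpha}$ with any $\alpha\in(0,1)$.
In particular, the smallest Gevrey order of a nonzero compactly supported function with an elementary Fourier transform is exactly~$2$.
The obstruction is arithmetic and comes from the scarcity of integer points on algebraic curves.
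\medskip

AMS \emph{Subject Classifications}: 94A20, 42A38, 30D15, 12H05, 03C64.
\end{abstract}

\section{Introduction}

The sampling theorem of Whittaker, Kotelnikov and Shannon expresses a bandlimited function through its equidistant samples.
Its kernel decays slowly, so in computations one replaces it by a better localized kernel, at the price of oversampling.
We use the setting of Kircheis, Potts and Tasche \cite{KPT}.
Write $\hat f(v)=\int_\R f(t)\,\e^{-2\pi\i tv}\,\dd t$ and $\sinc x=(\sin x)/x$.
Let $\mathcal B_{N/2}(\R)$ consist of all $f\in L^2(\R)$ with $\operatorname{supp}\hat f\subseteq[-\frac N2,\frac N2]$.
Such \emph{bandlimited} functions are entire, of exponential type, and bounded on~$\R$.

Fix $N\in\N$ and $L=N(1+\lambda)$ with $\lambda>0$.
A \emph{frequency window function} is an even continuous function $\hat\psi$ that equals $1$ on $[0,\frac N2]$, is non-increasing on $[\frac N2,\frac L2]$, and vanishes on $[\frac L2,\infty)$.
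We call $\psi$ its \emph{kernel}.
Parseval's equality on $[-\frac L2,\frac L2]$ gives
\begin{equation}\label{eq:series}
 f(t)=\sum_{k\in\Z}f\big(\tfrac kL\big)\,\tfrac1L\,\psi\big(t-\tfrac kL\big),\qquad f\in\mathcal B_{N/2}(\R).
\end{equation}
Let $P_{\psi,T}f$ be the partial sum over $|k|\le T$. The quality of the window is measured by
\[
 E_T(\psi)\coloneqq\sup\Big\{\max_{t\in[-1,1]}|f(t)-(P_{\psi,T}f)(t)|\colon f\in\mathcal B_{N/2}(\R),\ \|f\|_{L^2(\R)}\le1\Big\}.
\]

On the one hand, there are windows with a simple formula for $\psi$, such as the linear, cubic and raised cosine windows.
Their errors are of order $(T-L)^{-3/2}$ or $(T-L)^{-5/2}$, see \cite[Section~3]{KPT}.
On the other hand, infinitely differentiable windows were proposed by Natterer \cite{Nat} and by Strohmer and Tanner \cite{ST}.
Ingham's construction \cite{Ing} even gives $E_T(\psi)=\mathcal O(\e^{-T^\alpha})$ for any $\alpha\in(0,1)$.
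However, these kernels have to be approximated before they can be used.
The authors of \cite{KPT} point out that no infinitely differentiable window with an explicit kernel is known.
From their experiments they suggest that frequency windows can achieve only algebraic rates in practice.

To make the question precise, we use Liouville's notion of a closed form.
An entire function $f$ is \emph{elementary} if there are meromorphic functions $\eta_1,\dots,\eta_s$ on some disc such that $f\in\C(z,\eta_1,\dots,\eta_s)$, where each $\eta_i$ is algebraic over $\C(z,\eta_1,\dots,\eta_{i-1})$, or is the exponential or a logarithm of an element of this field.
This covers all finite formulas built from complex constants, algebraic operations, powers, exponential and trigonometric functions and their inverses, nested to any depth.
Since one disc suffices, piecewise formulas are covered as well.

In this paper we find the exact limit for a fixed elementary kernel.
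We show that
\begin{equation}\label{eq:g}
 g(z)\coloneqq\frac{\pi\,\sin(\pi z)}{\sin(\pi\sqrt z)\,\sinh(\pi\sqrt z)}
\end{equation}
generates infinitely differentiable windows with elementary kernels and $E_T(\psi)=\mathcal O(\e^{-c\sqrt T})$, where $c$ is as large as we please.
Our main result is the converse: \emph{for every elementary bandlimited function $f\neq0$ there is a constant $c>0$ such that}
\begin{equation}\label{eq:main}
 \max_{t\in[x,2x]}|f(t)|\ge\e^{-c\sqrt x},\qquad x\ge1.
\end{equation}
Consequently, the rate $\e^{-T^\alpha}$ is attained by a frequency window with an elementary kernel if and only if $\alpha\le\frac12$.
Here the kernel must not depend on $T$.
Windows that are tuned to the truncation parameter, such as the time windows of \cite{KPT,KPT2}, converge exponentially, and the best exponential rate for localized sampling was recently identified by Huang and Zhang \cite{HZ}.

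The function \eqref{eq:g} is entire because the square of an integer is an integer.
The proof of \eqref{eq:main} shows that an elementary bandlimited function can decay rapidly only through a cancellation of this kind, and that the cancelled zeros cannot be essentially denser than the squares.
The closest earlier results that we know are Ritt's theorems on quotients and algebraic functions of the sums $\sum c_j\e^{\mu_jz}$ \cite{Ritt1,Ritt2}, and their relatives for polynomial exponents \cite{GSW}.
For common zeros, Nevanlinna theory provides bounds that are small compared with the characteristic function \cite{NWY,LW}.
We need a bound close to the square root of that quantity.
We obtain it by the strategy of Pila and Zannier \cite{PZ}, which combines o-minimal point counting with functional transcendence.

The paper is organized as follows.
In Section~\ref{sec:window} we construct the elementary windows and estimate their truncation and perturbation errors.
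In Section~\ref{sec:structure} we show that every elementary entire function of order at most one is a quotient of two exponential sums near infinity.
In Section~\ref{sec:zeros} we count common zeros of such sums and deduce that the denominator has order at most $\frac12$.
Section~\ref{sec:decay} contains the main results, Theorems~\ref{thm:main} and~\ref{thm:error}.
Finally, in Section~\ref{sec:comparison} we compare the different classes of windows.

\section{Regularization with an elementary kernel}\label{sec:window}

Dividing the sine by a product over a sparse subset of its zeros is an old device in the theory of entire functions, and we claim no novelty for the function $g$ itself.
To obtain a monotone window from it, we need the positivity of its Fourier transform.

\begin{lemma}\label{lem:g}
The function \eqref{eq:g} is even and entire, with $g(0)=1$, $\|g\|_{L^2(\R)}^2<2$, and
\begin{equation}\label{eq:gdecay}
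 |g(x)|\le16\sqrt x\;\e^{-\pi\sqrt x},\qquad x\ge1.
\end{equation}
Its Fourier transform is infinitely differentiable, positive on $(-\frac12,\frac12)$, and zero elsewhere.
\end{lemma}

\begin{proof}
The product formulas for $\sin$ and $\sinh$ give $g(z)=\prod_k(1-z^2/k^2)$, where $k$ runs through the positive integers that are not squares.
Hence $g$ is even and entire of exponential type at most~$\pi$, and $g(0)=1$.

Let $x\ge1$, and let $l$ be an integer nearest to $\sqrt x$.
Since $|\sin(Ka)|\le K|\sin a|$ for $K\ge1$ and $|a|\le\frac\pi2$, we have
\[
 |\sin(\pi x)|=\big|\sin\big(\pi(\sqrt x-l)(\sqrt x+l)\big)\big|\le\tfrac52\sqrt x\;|\sin(\pi\sqrt x)|.
\]
This yields \eqref{eq:gdecay}, because $5\pi/(1-\e^{-2\pi})<16$.
Thus $\hat g$ is infinitely differentiable, and by the Paley--Wiener theorem it is supported in $[-\frac12,\frac12]$.
From $g(\pm l^2)=2\pi l/\sinh(\pi l)$ we get
\[
 \|g\|^2_{L^2(\R)}=\sum_{k\in\Z}g(k)^2=1+2\sum_{l\ge1}\Big(\frac{2\pi l}{\sinh(\pi l)}\Big)^2=1.596\ldots
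\]

As $\hat g$ is real and even, it remains to show that $h(u)\coloneqq\hat g(\frac u{2\pi}-\frac12)$ is positive for $0<u\le\pi$.
For $s>0$, expansion into geometric series gives
\begin{align*}
 \int_0^\infty h(u)\,\e^{-su}\,\dd u=2\pi\e^{-\pi s}g(\i s)
 &=\frac{\pi^2(1-\e^{-2\pi s})}{\sinh(\pi\e^{\pi\i/4}\sqrt s)\,\sinh(\pi\e^{-\pi\i/4}\sqrt s)}\\
 &=4\pi^2(1-\e^{-2\pi s})\sum_{j,k}\e^{-c_{jk}\sqrt s},
\end{align*}
where $j,k$ are odd positive integers and $c_{jk}\coloneqq\pi(j\e^{\pi\i/4}+k\e^{-\pi\i/4})$.
Note that $|\arg c_{jk}|<\frac\pi4$, $|c_{jk}|\le\sqrt2\,\pi jk$, and $\re c_{jk}^2=2\pi^2jk$.
For $|\arg c|<\frac\pi4$, the function $\e^{-c\sqrt s}$ is the Laplace transform of $\frac c{2\sqrt\pi}u^{-3/2}\e^{-c^2/(4u)}$.
The sum of the moduli of these functions over all $c=c_{jk}$ is bounded near $u=0$ and grows at most polynomially, so we may invert termwise.
The term with $\e^{-2\pi s}$ contributes only for $u\ge2\pi$. Therefore
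\[
 h(u)=2\Big(\frac\pi u\Big)^{3/2}\sum_{j,k}c_{jk}\,\e^{-c_{jk}^2/(4u)},\qquad0<u<2\pi.
\]
For $u\le\pi$ we have $q\coloneqq\e^{-\pi^2/(2u)}<\frac14$.
The term with $j=k=1$ equals $\sqrt2\,\pi q$.
The moduli of the other terms add up to at most $\sqrt2\,\pi q\,(9q^2+25q^4+49q^6+\cdots)<\sqrt2\,\pi q$.
Hence $h(u)>0$.
\end{proof}

Now we insert $g$ into the convolution construction of \cite{Nat} and \cite[Section~3]{KPT}.

\begin{theorem}\label{thm:window}
Let $n,N\in\N$ and $L=N(1+\lambda)$ with $\lambda>0$ be given, and put $\beta\coloneqq\frac\lambda{2+2\lambda}$.
Then the elementary function
\[
 \psi_n(t)\coloneqq\frac{L+N}2\,\sinc\Big(\frac{L+N}2\,\pi t\Big)\;g\Big(\frac{L-N}{2n}\,t\Big)^n
\]
is the kernel of an infinitely differentiable frequency window function.
For $m\coloneqq T-L\ge n/\beta$ we have
\begin{equation}\label{eq:upper}
 E_T(\psi_n)\le\frac{\sqrt{2L}}{\pi\sqrt m}\,\Big(\frac{256\,\beta m}n\Big)^{n/2}\,\e^{-\pi\sqrt{n\beta m}}.
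\end{equation}
Moreover, if each sample is perturbed by at most $\varepsilon$, then $(P_{\psi_n,T}f)(t)$ changes by at most $\varepsilon\sqrt{2n(2+\lambda)/\lambda}$, for all $T$ and all $t\in\R$.
\end{theorem}

\begin{proof}
Write $\psi_n=h_1h_2$ with $h_2(t)=g(\frac{L-N}{2n}t)^n$.
By Lemma~\ref{lem:g}, $\hat h_2$ is an even, infinitely differentiable probability density supported in $[-\frac{L-N}4,\frac{L-N}4]$.
Further, $\hat h_1$ is the indicator function of $[-\frac{L+N}4,\frac{L+N}4]$.
Thus $\hat\psi_n=\hat h_1*\hat h_2$ is a window function as claimed.

For every $h\in\mathcal B_{L/2}(\R)$ and $t\in\R$, Parseval's equality reads
\begin{equation}\label{eq:parseval}
 \sum_{k\in\Z}\big|h\big(t-\tfrac kL\big)\big|^2=L\,\|h\|_{L^2(\R)}^2.
\end{equation}
Let $|t|\le1$ and $|k|>T$, so that $d\coloneqq|Lt-k|\ge|k|-L>m$.
The bound \eqref{eq:gdecay} decreases on $[1,\infty)$, and hence
\[
 \tfrac1L\big|\psi_n\big(t-\tfrac kL\big)\big|\le\frac{|g(\beta d/n)|^n}{\pi d}
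 \le\frac1{\pi(|k|-L)}\Big(\frac{256\,\beta m}n\Big)^{n/2}\e^{-\pi\sqrt{n\beta m}}.
\]
Since $\sum_{|k|>T}(|k|-L)^{-2}\le2/m$, the Cauchy--Schwarz inequality together with \eqref{eq:series} and \eqref{eq:parseval} yields \eqref{eq:upper}.

Finally, $|g|\le1$ on $\R$ because $\hat g\ge0$. Hence $\|h_2\|^2_{L^2(\R)}\le\frac{4n}{L-N}$, and by \eqref{eq:parseval}
\[
 \sum_{k\in\Z}\tfrac1L\big|\psi_n\big(t-\tfrac kL\big)\big|\le\|h_1\|_{L^2(\R)}\|h_2\|_{L^2(\R)}\le\sqrt{\frac{2n(L+N)}{L-N}}.\qedhere
\]
\end{proof}

\section{Structure of elementary entire functions}\label{sec:structure}

We now turn to the converse.
First we show that logarithms and nested exponentials can be removed from any formula for an entire function of order at most one.
Let $\mathcal F$ be the field of quotients of such functions.
Recall that an entire function in $\mathcal F$ again has order at most one.

\begin{lemma}\label{lem:cover}
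Let $X\to\C$ be a connected branched covering with $d<\infty$ sheets, and let $h$ be holomorphic on $X$.
If $\e^h$ is algebraic over $\mathcal F$, then $h$ is an algebraic function, and all its branches are $\mathcal O(|z|)$ as $z\to\infty$.
\end{lemma}

\begin{proof}
Let $h_1(z),\dots,h_d(z)$ be the values of $h$ over $z$, counted with multiplicity.
We have $\sum_{j=0}^sa_j\e^{jh}=0$ with entire functions $a_j$ of order at most one and $a_s\ne0$.
Thus $|a_s\e^{h_i}|\le\sum_j|a_j|$.
The elementary symmetric functions of the $\e^{h_i}$ are entire, and this bound shows that they lie in~$\mathcal F$.
Hence they have order at most one.
For fixed $\epsilon>0$ and all large $r$ we conclude that $\re h_i(z)<M\coloneqq r^{1+\epsilon}$ for $|z|<2r$.

Let $\omega$ be a value of $h$ over a point $z_1$ with $|z_1|\le r$. The function
\[
 \prod_{i=1}^d\frac{h_i(z)-\omega}{2M-\bar\omega-h_i(z)}
\]
is holomorphic and bounded by $1$ for $|z|<2r$, and it vanishes at $z_1$.
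By Schwarz's lemma, its modulus at $0$ is at most $\frac12$.
Thus one factor has modulus at most $2^{-1/d}$ at $0$, which gives $|\omega|=\mathcal O(M)$.
Therefore the symmetric functions of the $h_i$ are polynomials, and $h$ is algebraic.
Since $\epsilon$ was arbitrary, its Puiseux expansions at infinity contain no exponent greater than~$1$.
\end{proof}

We use the following result of Rosenlicht \cite[Theorem~1 and Proposition~4]{Ros}.

\begin{quote}
\textbf{(R)} Let $F\subseteq F_1$ be differential fields with the same field of constants $\C$.
Let $x_j,y_j\in F_1$ satisfy $y_j\neq0$ and $y_j'/y_j=x_j'$ for $j=1,\dots,n$.
If $F(x_1,y_1,\dots,x_n,y_n)$ has transcendence degree less than $n$ over $F$, then there are a nonzero integer matrix $(m_{lj})$ and $\Q$-linearly independent numbers $\gamma_l\in\C$ such that the elements
\[
 u_l=\prod_jy_j^{m_{lj}},\qquad v=\sum_{l,j}\gamma_l\,m_{lj}\,x_j
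\]
are algebraic over $F$.
\end{quote}

\begin{lemma}\label{lem:liouville}
Every elementary entire function $f$ of order at most one is algebraic over a field $\C(z,\e^{h_1},\dots,\e^{h_s})$, where the $h_i$ are algebraic functions whose branches are $\mathcal O(|z|)$ as $z\to\infty$.
\end{lemma}

\begin{proof}
We work in the field of convergent Puiseux series at a point of the disc on which the formula for $f$ holds.
This is an algebraically closed differential field with constants $\C$.
Let $\mathcal A$ be the algebraic closure of $\mathcal F$ in it.
Let $\mathcal H\subseteq\mathcal A$ be the algebraic closure of the field generated over $\C(z)$ by the germs of all functions $\e^h$ from Lemma~\ref{lem:cover}.
We have to show that $f\in\mathcal H$.

Adjoin the functions $\eta_i$ from the definition of an elementary function to $\mathcal H$, one after the other.
Suppose that $n$ of these steps are transcendental.
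The $j$-th such step provides a pair $(x_j,y_j)$ with $y_j'/y_j=x_j'$, of which one member lies in the preceding field and the other is transcendental over it.

Assume that $f\notin\mathcal H$.
Since $f\in\mathcal A$, the $\eta_i$ generate a field of transcendence degree less than $n$ over $\mathcal A$.
Thus (R) provides $u_l,v\in\mathcal A$.
These finitely many elements are meromorphic functions on one connected finite branched covering $X\to\C$, where they satisfy
\[
 \sum_l\gamma_l\,\frac{\dd u_l}{u_l}=\dd v.
\]
Integrate over any closed curve in $X$ that avoids the zeros and poles of the $u_l$ and the poles of~$v$.
The integrals of $\dd u_l/u_l$ lie in $2\pi\i\Z$, and the $\gamma_l$ are independent over $\Q$. So all these integrals vanish.
Hence $u_l=\e^{h_l}$ with $h_l$ holomorphic on $X$.
By Lemma~\ref{lem:cover}, both $u_l$ and $\sum_jm_{lj}x_j=h_l+\mathrm{const}$ lie in $\mathcal H$.

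Choose a nonzero row $l$ and the last $j$ with $m_{lj}\ne0$.
Then both $x_j$ and $y_j$ are algebraic over the field preceding the $j$-th transcendental step. This is a contradiction.
\end{proof}

Next we pass to a neighborhood of infinity.
We write $z=r\e^{\i\theta}$ with $\theta\in\R$, so that $z$ ranges over the Riemann surface of the logarithm.
Let $\mathcal M$ be the field of germs of functions that are meromorphic on some set $\{r>R\}$.
It contains the algebraically closed field of convergent Puiseux series in $1/z$.
A nonzero series of this kind behaves like $cz^\alpha$, and it has neither zeros nor poles for large $r$.

If such a series $\chi$ is bounded and algebraic over $\C(z)$, then $\e^\chi$ is again a convergent Puiseux series.
Let $\mathcal K\subseteq\mathcal M$ be the algebraic closure of the field generated over $\C(z)$ by all these $\e^\chi$.
It consists of convergent Puiseux series.

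Fix an even $\kappa\in\N$ and a countable field $\Gamma\subseteq\C$ that contains $\e^{2\pi\i/\kappa}$.
For $0\le j\le\kappa$ put
\[
 \mathcal P_j\coloneqq\Big\{\sum_{i=1}^j\mu_iz^{i/\kappa}\colon\mu_i\in\Gamma\Big\},\qquad
 \mathcal R_j\coloneqq\Big\{\text{finite sums }\sum_{p\in\mathcal P_j}a_p\e^p\colon a_p\in\mathcal K\Big\},
\]
and let $\mathcal E_j\subseteq\mathcal M$ be the field of quotients of $\mathcal R_j$.
The rings $\mathcal R_j$ and the fields $\mathcal E_j$ are preserved by differentiation and by the \emph{rotation} $\theta\mapsto\theta+2\pi$.

We call a direction $\theta$ \emph{generic} if $\re(\mu\e^{\i j\theta/\kappa})\ne0$ for all $\mu\in\Gamma\setminus\{0\}$ and $1\le j\le\kappa$.
Only countably many directions are not generic.
A \emph{sector at $\theta$} is a set $\{|\arg z-\theta|<\delta,\ r>R\}$ with $\delta$ sufficiently small and $R$ sufficiently large.
In a sector at a generic direction, the real parts of two distinct elements of $\mathcal P_\kappa$ differ by at least a constant multiple of $r^{1/\kappa}$.
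Hence one term of each sum dominates the others, and
\begin{equation}\label{eq:dominant}
 \ln\Big|\sum_pa_p\e^p\Big|=\max_{a_p\ne0}\re p+\mathcal O(\ln r).
\end{equation}
In particular, the exponentials $\e^p$ are linearly independent over $\mathcal K$.

\begin{lemma}\label{lem:sector}
Let $\theta$ be generic.
Then the germs of holomorphic functions in sectors at $\theta$ contain an algebraic closure $\overline{\mathcal E_j}$ of $\mathcal E_j$.
For every nonzero $u\in\overline{\mathcal E_j}$ there is $p\in\mathcal P_j$ such that $\ln|u|=\re p+\mathcal O(\ln r)$ in a sector at $\theta$.
\end{lemma}

\begin{proof}
For $u\in\mathcal E_j$ the estimate follows from \eqref{eq:dominant}.
Thus the nonzero coefficients and the discriminant of an irreducible polynomial over $\mathcal E_j$ have neither zeros nor poles in a sector.
Its roots are therefore holomorphic there.

Let $\sum a_iu^i=0$ be the minimal equation of $u\ne0$.
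At each point of the sector, the two largest terms have comparable moduli.
Hence $\ln|u|=\frac1{i-l}\ln|a_l/a_i|+\mathcal O(1)$ for some $i\ne l$ depending on the point.
So $\ln|u|$ stays within $\mathcal O(\ln r)$ of one of finitely many functions $\re p$ with $p\in\mathcal P_j$.
These functions drift apart like powers of $r$.
By continuity, the same $p$ serves throughout a sector.
\end{proof}

The next result is an analogue of Ritt's theorem in \cite{Ritt1}.
The idea of removing leading terms by a differential operator with slowly growing coefficients is borrowed from value distribution theory, cf.~\cite{Ste}.

\begin{theorem}\label{thm:closed}
If $F\in\mathcal M$ is algebraic over $\mathcal E_j$, then $F\in\mathcal E_j$.
\end{theorem}

\begin{proof}
We use induction on $j$. The field $\mathcal E_0=\mathcal K$ is algebraically closed.
Let $j\ge1$ and $\zeta\coloneqq z^{j/\kappa}$.
After multiplication by a nonzero element of $\mathcal R_j$, we may assume that $F$ satisfies a monic equation over $\mathcal R_j$.
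Then $F$ is holomorphic for large $r$, and $F$ and its derivatives are $\mathcal O(\e^{C|\zeta|})$.

\emph{Step 1: Expansion in a generic direction $\theta$.}
By Lemma~\ref{lem:sector},
\[
 \nu(u)\coloneqq-\lim_{r\to\infty}r^{-j/\kappa}\ln|u(r\e^{\i\theta})|
\]
is a valuation on $\overline{\mathcal E_j}$ that is trivial on $\overline{\mathcal E_{j-1}}$.
Cauchy's estimate on discs of radius one gives $\nu(u')\ge\nu(u)$.
The map $\mu\mapsto\nu(\e^{\mu\zeta})$ is injective on $\Gamma$.
Hence the completion of $\overline{\mathcal E_{j-1}}(\e^{\mu\zeta}\colon\mu\in\Gamma)$ is the field of formal series
\begin{equation}\label{eq:expansion}
 \sum_{\mu\in\Gamma}a_\mu\e^{\mu\zeta},\qquad a_\mu\in\overline{\mathcal E_{j-1}},
\end{equation}
which have only finitely many nonzero terms with valuation below any given bound.
This field is complete, its value group is divisible, and its residue field is algebraically closed of characteristic zero.
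It is therefore algebraically closed, and it contains $\overline{\mathcal E_j}$.
Thus $F$ has a unique expansion \eqref{eq:expansion}, which converges with respect to $\nu$ and may be differentiated termwise.

\emph{Step 2: A linear differential equation.}
Choose $\theta_1$ such that both $\theta_1$ and $\theta_2\coloneqq\theta_1+\pi\kappa/j$ are generic.
For $i=1,2$, let $S_i$ be a finite part of the expansion at $\theta_i$ such that $F-S_i$ has positive valuation.
All pairs of derivatives $(S_1^{(l)},S_2^{(l)})$ lie in one finite-dimensional vector space over $\mathcal E_{j-1}$.
So there is a nonzero linear differential operator $D$ with coefficients in $\mathcal R_{j-1}$ and $DS_1=DS_2=0$.

Now $DF=D(F-S_i)$ has positive valuation at $\theta_i$.
By Lemma~\ref{lem:sector}, it is $\mathcal O(\e^{-c|\zeta|})$ with $c>0$ in sectors at $\theta_1$ and $\theta_2$.
In the variable $\zeta$, these two directions bound a half-plane.
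After moving its boundary inwards, we see that $DF$ is holomorphic and of exponential type in a closed half-plane, and that it decays exponentially on the boundary.
By Carlson's theorem \cite[\S5.8]{Tit}, such a function vanishes. Hence $DF=0$.

\emph{Step 3: Conclusion.}
The operator $D$ annihilates each term of the expansion of $F$ at $\theta_1$.
The nonzero terms are linearly independent over $\C$, so their number is at most the order of $D$.
Thus $F$ equals a finite sum \eqref{eq:expansion}.
By uniqueness of the expansion, every automorphism of $\overline{\mathcal E_j}$ over $\mathcal E_j(F)$ fixes all $a_\mu$.
Hence $a_\mu\in\mathcal E_j(F)\subseteq\mathcal M$.
The induction hypothesis gives $a_\mu\in\mathcal E_{j-1}$, and so $F\in\mathcal E_j$.
\end{proof}

\begin{corollary}\label{cor:quotient}
Every elementary entire function of order at most one lies in $\mathcal E_\kappa$ for suitable $\kappa$ and $\Gamma$.
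\end{corollary}

\begin{proof}
Continue the algebraic relation from Lemma~\ref{lem:liouville} analytically to a neighborhood of infinity.
For suitable $\kappa$ and $\Gamma$, each $h_i$ becomes the sum of an element of $\mathcal P_\kappa$ and a bounded algebraic function.
Thus $\e^{h_i}\in\mathcal R_\kappa$, and Theorem~\ref{thm:closed} applies.
\end{proof}

\section{Common zeros of exponential sums}\label{sec:zeros}

If a quotient of exponential sums is entire, then every large zero of the denominator is a zero of the numerator.
To count such coincidences we use three known results.
Here \emph{definable} refers to the o-minimal structure $\R_{\mathrm{an},\exp}$, which has definable choice and analytic cell decomposition~\cite{DM}.
We identify $\C$ with $\R^2$.

\begin{quote}
\textbf{(A)} (Ax \cite{Ax}.) If $d\ge1$ germs $y_1,\dots,y_d$ of holomorphic functions of one variable are $\Q$-linearly independent modulo constants, then $\C(y_1,\dots,y_d,\e^{y_1},\dots,\e^{y_d})$ has transcendence degree at least $d+1$ over $\C$.

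\textbf{(BP)} (Bombieri and Pila \cite{BP}.) An absolutely irreducible plane algebraic curve of degree $d\ge2$ has at most $C(d,\epsilon)H^{1/d+\epsilon}$ integer points in $[-H,H]^2$ for $H\ge1$.

\textbf{(HP)} (Habegger and Pila \cite[Corollary~7.2]{HP}, extending \cite{PW}.) Let $Z\subseteq\R^n\times\R^s$ be definable and $\epsilon>0$.
Then there is a constant $C$ with the following property.
If, for some $H\geq1$, the points $(x,\xi)\in Z$ with $x\in\Z^n\cap[-H,H]^n$ have more than $CH^\epsilon$ different second components $\xi$, then $Z$ contains a continuous definable path $(x(t),\xi(t))$ with $x(t)$ semialgebraic and $\xi(t)$ not constant.
\end{quote}

In (BP) we may allow complex coefficients, since an irreducible curve that differs from its complex conjugate has at most $d^2$ real points.
We also need a standard fact about cosets of subtori of $(\C^*)^n$, cf.~\cite{BZ}, whose short proof we include.

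\begin{lemma}\label{lem:cosets}
Every algebraic subset $W_0\subseteq(\C^*)^n$ is a finite union of sets $V^\circ$ of the following kind.
The set $V^\circ$ is Zariski open in an irreducible subvariety $V\subseteq W_0$, and there is a subtorus $G_V$ with $\dim G_V\le\dim V$ such that every coset $cG\subseteq V$ of a subtorus $G$ that meets $V^\circ$ satisfies $G\subseteq G_V$.
\end{lemma}

\begin{proof}
Let $V$ be an irreducible component of $W_0$, and let $G_V$ be the identity component of its stabilizer.
Fix finitely many polynomials defining $V$.
If $cG\subseteq V$, we divide their monomials into classes according to their restrictions to $G$.
Distinct characters are linearly independent, so in each polynomial the part belonging to one class vanishes at $c$.
Let $G'$ be the largest subtorus on which the monomials in each class agree.
Then $G\subseteq G'$ and $cG'\subseteq V$.

Only finitely many $G'$ arise in this way.
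If $G'\not\subseteq G_V$, then $\{c\colon cG'\subseteq V\}$ is a proper closed subset of $V$.
We remove these subsets to obtain $V^\circ$, and we treat the removed part by induction on the dimension.
\end{proof}

\begin{theorem}\label{thm:gcd}
Let $\varphi_1,\dots,\varphi_n$ be algebraic functions that are holomorphic for $|w|\ge R$, are $\mathcal O(|w|^\ell)$ with $\ell>0$, and are $\Q$-linearly independent modulo constants.
Let $A,B\in\C[w,X_1,\dots,X_n]$ be coprime.
Then for every $\epsilon>0$ the number of points $w$ with $R\le|w|\le r$ and
\begin{equation}\label{eq:common}
 A\big(w,\e^{\varphi_1(w)},\dots,\e^{\varphi_n(w)}\big)=B\big(w,\e^{\varphi_1(w)},\dots,\e^{\varphi_n(w)}\big)=0
\end{equation}
is $\mathcal O(r^{\ell/2+\epsilon})$.
\end{theorem}

\begin{proof}
The set $W\coloneqq\{A=B=0\}\subseteq\C\times(\C^*)^n$ has dimension at most $n-1$.
Hence the algebraic set $W_0\coloneqq\{c\colon\C\times\{c\}\subseteq W\}$ is empty or has dimension at most $n-2$.
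Taking exponentials componentwise, we consider the definable set
\[
\begin{split}
 Z\coloneqq\big\{(x,w,y)\in\R^n\times\C\times\C^n\colon\ &|w|\ge R,\ \ \im y\in[0,2\pi)^n,\\
 &\varphi(w)=y+2\pi\i x,\ \ (w,\e^y)\in W\big\}.
\end{split}
\]
Each solution $w$ of \eqref{eq:common} with $R\le|w|\le r$ gives a point of $Z$ with $x\in\Z^n\cap[-H,H]^n$, where $H=\mathcal O(r^\ell)$.

\emph{Step 1: Arcs in $Z$.}
Let $(x(t),w(t),y(t))$ be a real analytic arc in $Z$ such that $x(t)$ is algebraic over $\C(t)$. We claim:
\begin{itemize}
\item[(a)] The Zariski closure of the arc $\e^{y(t)}$ is a coset $cG$ of a subtorus.
\item[(b)] If $w(t)$ is not constant, then $cG\subseteq W_0$.
\end{itemize}
Let $d$ be the dimension of the $\Q$-span of the $y_j(t)$ modulo constants.
Then $\e^{y(t)}$ lies in a coset $cG$ of a $d$-dimensional subtorus.
Since $y=\varphi(w)-2\pi\i x$ is algebraic over $\C(t,w)$, the field $\C(t,w,y,\e^y)$ has transcendence degree at most $1+\dim W\le n$.
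By (A) we get $d<n$.

Thus $a\cdot y(t)$ is constant for some $a\in\Z^n\setminus\{0\}$, and $a\cdot\varphi(w(t))$ is algebraic over $\C(t)$.
As $a\cdot\varphi$ is a nonconstant algebraic function, $w(t)$ is algebraic over $\C(t)$, and so is $y(t)$.
Now (A) shows that $\C(t,\e^y)$ has transcendence degree $d+1$, which is trivial for $d=0$.
In other words, $(t,\e^{y(t)})$ is Zariski dense in $\C\times cG$. This proves (a).
If $w(t)$ is not constant, then $t$ is algebraic over $\C(w)$.
So $(w,\e^y)$ is also Zariski dense in $\C\times cG$, which proves (b).

\emph{Step 2: Solutions with $\e^{\varphi(w)}\notin W_0$.}
Apply (HP) to the set of all $(x,w)$ for which $(x,w,y)\in Z$ with $\e^y\notin W_0$.
A path as in (HP) would lift to a definable path in $Z$.
Such a path is piecewise analytic, and on one piece $w(t)$ would be nonconstant. This contradicts (b).
Hence there are only $\mathcal O(H^\epsilon)$ solutions of this kind.

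\emph{Step 3: Solutions with $\e^{\varphi(w)}\in V^\circ$, where $V^\circ$ is one of the sets from Lemma~\ref{lem:cosets}.}
Since $\dim G_V\le n-2$, there are linearly independent $a,b\in\Z^n$ whose characters are trivial on $G_V$.
Apply (HP) to the set of all $(x,a\cdot y,b\cdot y)$ for which $(x,w,y)\in Z$ with $\e^y\in V^\circ$.
By definable choice, a path as in (HP) would give an arc as in Step~1 on which $\e^y\in V^\circ$ and $(a\cdot y,b\cdot y)$ is not constant.
But (a) and Lemma~\ref{lem:cosets} imply $G\subseteq G_V$, so $\e^{a\cdot y}$ and $\e^{b\cdot y}$ are constant on this arc. This is a contradiction.
Hence $(a\cdot y,b\cdot y)$ takes only $\mathcal O(H^\epsilon)$ values at our solutions.

Fix one such value $\xi$. Then
\[
 (a\cdot x,b\cdot x)=\frac1{2\pi\i}\Big(\big(a\cdot\varphi(w),b\cdot\varphi(w)\big)-\xi\Big)
\]
is an integer point of size $\mathcal O(H)$ on a translate of a fixed irreducible plane curve.
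If this curve is a line, then the translate contains at most one integer point, because $a\cdot\varphi$ and $b\cdot\varphi$ are $\Q$-linearly independent modulo constants.
Otherwise (BP) bounds the number of these points by $\mathcal O(H^{1/2+\epsilon})$, uniformly in $\xi$.
Each point belongs to a bounded number of $w$, since $a\cdot\varphi$ is a nonconstant algebraic function.

Altogether there are $\mathcal O(H^{1/2+2\epsilon})$ solutions, and $\epsilon$ was arbitrary.
\end{proof}

The pair $\e^{2\pi\i w}-1$, $\e^{2\pi\i w^2}-1$ shows that the exponent $\ell/2$ cannot be lowered in general.
We can now sharpen Corollary~\ref{cor:quotient}.

\begin{theorem}\label{thm:denominator}
Let $f\neq0$ be an elementary entire function of order at most one.
Then, for suitable $\kappa$ and $\Gamma$, we have $f=A/B$ with $A\in\mathcal R_\kappa$ and $B\in\mathcal R_{\kappa/2}$.
\end{theorem}

\begin{proof}
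By Corollary~\ref{cor:quotient}, $f$ is a quotient of two elements of $\mathcal R_\kappa$.
Choose a basis $p_1,\dots,p_s$ of the group generated by their exponents.
We may assume $s\ge1$, since otherwise $f\in\mathcal K$.
The functions $X_i=\e^{p_i}$ are algebraically independent over $\mathcal K$.
So we can write $f=A/B$ with coprime polynomials $A,B\in\mathcal K[X_1,\dots,X_s]$.

\emph{Step 1: Reduction to Theorem~\ref{thm:gcd}.}
The coefficients of $A$ and $B$ lie in a finite Galois extension $K_1\subseteq\mathcal K$ of a field $K_0=\C(z,Y_1,\dots,Y_l)$.
Here $Y_i=\e^{\chi_i}$ with bounded algebraic functions $\chi_i$, which we may take to be $\Q$-linearly independent modulo constants.
By (A), the functions $z,Y_1,\dots,Y_l$ are algebraically independent.

Let $B^*$ be the product of the conjugates of $B$ over $K_0$.
Each irreducible factor of $B^*$ in $K_1[X]$ divides $A+cB$ for at most one $c\in\C$.
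Choose $c$ such that $A+cB$ is coprime to $B^*$, and let $A^*$ be the product of the conjugates of $A+cB$.
Then $A^*$ and $B^*$ are coprime in $K_0[X]$.
By Gauss's lemma we can scale them by nonzero elements of $K_0$ so that they become coprime in $\C[z,Y,X]$.
Both lie in the ideal of $K_1[X]$ generated by $A$ and $B$.
Since $A=fB$ as functions, every sufficiently large zero of $B$ is a common zero of $A^*$ and $B^*$.

Put $z=w^\ell$, where $\ell\in\N$ is chosen such that the finitely many Puiseux series involved are single-valued in $w$.
This substitution preserves coprimality.
The functions $\chi_1,\dots,\chi_l,p_1,\dots,p_s$ are $\mathcal O(|w|^\ell)$.
They are $\Q$-linearly independent modulo constants, because nontrivial rational combinations of the $p_i$ are unbounded.
By Theorem~\ref{thm:gcd}, $B$ has $\mathcal O(\varrho^{\ell/2+\epsilon})$ distinct zeros in $R\le|w|\le\varrho$.

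The multiplicities of these zeros are bounded.
Indeed, the derivatives of $B$ span a finite-dimensional space over $\mathcal K$.
So $B$ solves a linear differential equation over $\mathcal K$, which has no singular points for large $|w|$.

\emph{Step 2: The exponents of $B$.}
The canonical product $\Pi(w)$ over these zeros has order at most $\ell/2$.
For large $|w|$ the function $B/\Pi$ is holomorphic and has no zeros.
Splitting a Laurent series, we can write
\[
 B=w^k\,\e^{q_-(w)}\;\Pi(w)\,\e^{q(w)}
\]
with $k\in\Z$, with $q_-$ holomorphic at infinity, and with $q$ entire.
The entire function $\Pi\e^q$ has finite order, so $q$ is a polynomial by Hadamard's theorem. Thus
\[
 \ln|B|\le\re q+\mathcal O(|w|^{\ell/2+\epsilon})\qquad\text{for every }\epsilon>0.
\]
Let $p$ be an exponent that occurs in $B$.
If $p-q$ had degree greater than $\ell/2$ in $w$, we could choose a generic ray on which its leading term has positive real part.
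On this ray, \eqref{eq:dominant} would contradict the last estimate.
Hence all differences of exponents of $B$ are $\mathcal O(|z|^{1/2})$.
Dividing $A$ and $B$ by one of the exponentials in $B$ completes the proof.
\end{proof}

\section{Limited decay of elementary bandlimited functions}\label{sec:decay}

We are ready to prove the main result.

\begin{theorem}\label{thm:main}
Let $f\ne0$ be an elementary entire function of exponential type that is bounded on $\R$.
Then there is a constant $c>0$ such that
\[
 \max_{t\in[x,2x]}|f(t)|\ge\e^{-c\sqrt x},\qquad x\ge1.
\]
If in addition $f$ solves a nontrivial homogeneous linear differential equation with polynomial coefficients, then there is a constant $c>0$ such that this maximum is at least $x^{-c}$ for all $x\ge2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:denominator} we can write
\begin{equation}\label{eq:normalform}
 f=\sum_{p\in S}b_p\,\e^p,\qquad b_p\in\mathcal E_{\kappa/2}\setminus\{0\},
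\end{equation}
where $S\subseteq\mathcal P_\kappa$ is finite and its elements contain only powers $z^\alpha$ with $\frac12<\alpha\le1$. The element $p=0$ is allowed.
Exponentials of this kind are linearly independent over $\mathcal E_{\kappa/2}$, so the representation is unique.

Since $f$ is single-valued, the rotation $\theta\mapsto\theta+2\pi$ permutes $S$.
The mean of the $\kappa$ successive rotations of $p$ is its linear term $\mu_pz$. Therefore
\begin{equation}\label{eq:mean}
 \max_{p\in S}\re p(z)\ge\max_{p\in S}\re(\mu_pz).
\end{equation}
Fix a generic direction $\theta\in(0,\pi)$.
On this ray we have $\ln|b_p|=\mathcal O(\sqrt r)$ by \eqref{eq:dominant}, while the real parts of distinct $p\in S$ drift apart faster than $\sqrt r$.
Hence
\[
 \ln|f(r\e^{\i\theta})|=\max_{p\in S}\re p(r\e^{\i\theta})+\mathcal O(\sqrt r).
\]
Define $\tau\in\R$ by $\tau\sin\theta=\max_{p\in S}\re(\mu_p\e^{\i\theta})$, and put $F(z)\coloneqq f(z)\,\e^{\i\tau z}$.
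Using \eqref{eq:mean}, we obtain for large $r$ that
\begin{equation}\label{eq:ray}
 -C\sqrt r\le\ln|F(r\e^{\i\theta})|\le o(r).
\end{equation}

We may assume that $|f|\le1$ on $\R$.
For $\epsilon>0$, the function $F(z)\e^{\i\epsilon z}$ is of exponential type and is bounded on $\R$ and on the ray $\arg z=\theta$.
By the Phragm\'en--Lindel\"of principle it is bounded in the two sectors between these rays, and hence it is bounded by $1$ in the upper half-plane.
Letting $\epsilon\to0$, we get $|F|\le1$ there.

The harmonic measure $\omega>0$ of $[x,2x]$, seen from the point $x\e^{\i\theta}$ of the upper half-plane, does not depend on $x$.
The two-constants theorem and \eqref{eq:ray} give
\[
 -C\sqrt x\le\ln|F(x\e^{\i\theta})|\le\omega\,\ln\max_{t\in[x,2x]}|f(t)|
\]
for large $x$. After enlarging the constant, the first assertion holds for all $x\ge1$.

Now assume that $f$ solves a linear differential equation as stated.
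Write $f=A/B$ in lowest terms in the ring $\mathcal K[X_1^{\pm1},\dots,X_s^{\pm1}]$, with $X_i=\e^{p_i}$ as before.
Suppose that $B$ has an irreducible factor $U$. Then $U$ has at least two terms.
Every monomial of $U'$ occurs in $U$.
So if $U$ divided $U'$, comparison of the highest and lowest degrees in each variable would give $U'=aU$ with $a\in\mathcal K$.
All terms of $U$ would then solve $y'=ay$ and would be proportional, which is impossible.

Thus each differentiation raises the power of $U$ in the denominator of $f$ by one.
The derivatives of $f$ are then linearly independent over $\mathcal K$, contrary to the assumption.
Hence $B$ is a unit, and $f$ has a unique representation \eqref{eq:normalform} with $b_p\in\mathcal K\setminus\{0\}$ and an unrestricted finite set $S\subseteq\mathcal P_\kappa$.
The above argument now applies with $\ln r$ in place of $\sqrt r$.
\end{proof}

Cancellation in the tail of the series \eqref{eq:series} cannot compensate for this slow decay.

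\begin{theorem}\label{thm:error}
Let $N\in\N$ and $L=N(1+\lambda)$ with $\lambda>0$ be given.
Let $\hat\psi$ be a fixed frequency window function with an elementary kernel $\psi$.
Then there is a constant $c>0$ such that
\[
 \max_{T\le k\le2T}E_k(\psi)\ge\e^{-c\sqrt T}\qquad\text{for all integers }T\ge2L.
\]
If $\psi$ also solves a differential equation as in Theorem~\ref{thm:main}, then the right-hand side can be replaced by $T^{-c}$.
In particular, for $\alpha>0$, a fixed frequency window with an elementary kernel and $E_T(\psi)=\mathcal O(\e^{-T^\alpha})$ exists if and only if $\alpha\le\frac12$.
\end{theorem}

\begin{proof}
Let $T<k\le2T$.
Choose $t_0\in-\frac kL+\frac1N\Z$ with $|t_0-\frac kL|\le\frac1{2N}$, and put $f(t)\coloneqq\sqrt N\sinc(N\pi(t-t_0))$.
Then $f\in\mathcal B_{N/2}(\R)$ has norm one, $f(-\frac kL)=0$, and $f(\frac kL)\ge\frac2\pi\sqrt N$.
The difference $P_{\psi,k}f-P_{\psi,k-1}f$ consists of a single term, so
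\[
 \frac{2\sqrt N}{\pi L}\,\max_{t\in[-1,1]}\big|\psi\big(t-\tfrac kL\big)\big|\le E_k(\psi)+E_{k-1}(\psi).
\]
The kernel $\psi$ is even, and the intervals $[\frac kL-1,\frac kL+1]$ cover $[\frac TL,\frac{2T}L]$.
Hence Theorem~\ref{thm:main} yields both lower bounds.
The last assertion follows from the first bound and Theorem~\ref{thm:window} with $n$ sufficiently large.
\end{proof}

Recall that a compactly supported function belongs to the Gevrey class of order $s>1$ if and only if its Fourier transform is $\mathcal O(\e^{-c|x|^{1/s}})$ for some $c>0$.
Thus Lemma~\ref{lem:g} and Theorem~\ref{thm:main} imply the following.

\begin{corollary}\label{cor:gevrey}
Let $s>1$. The Gevrey class of order $s$ contains a nonzero compactly supported function with an elementary Fourier transform if and only if $s\ge2$.
\end{corollary}

\begin{example}
The window of \cite{Nat} is built, up to scaling, from the function $\rho$ that equals $\exp(1/(v^2-1))$ for $|v|<1$ and vanishes otherwise.
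It satisfies $(v^2-1)^2\rho'+2v\rho=0$ on $\R$.
Hence $\hat\rho$ solves a linear differential equation with polynomial coefficients.
As $\hat\rho$ decays faster than every power, Theorem~\ref{thm:main} shows that it is not elementary.
The corresponding kernel is the product of a $\sinc$ function and a dilate of $\hat\rho$, so it is not elementary either.
This confirms, in Liouville's sense, the remark in \cite[Section~3]{KPT} that this kernel cannot be written down explicitly.
\end{example}

\section{Comparison of the window functions}\label{sec:comparison}

Table~\ref{tab} collects the decay rates for fixed frequency windows.
The lower bounds are meant in the sense of Theorem~\ref{thm:error}, and the constant $c$ depends on the window.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
window or kernel & error decay rate & see\\
\hline\hline
linear & $(T-L)^{-3/2}$ & \cite{KPT}\\
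cubic, raised cosine & $(T-L)^{-5/2}$ & \cite{KPT}\\
elementary, solving a linear ODE over $\C[t]$ & not faster than $T^{-c}$ & Theorem~\ref{thm:error}\\
\hline
$\psi_n$ (up to a power of $T$) & $\e^{-\pi\sqrt{n\beta(T-L)}}$ & Theorem~\ref{thm:window}\\
any elementary kernel & not faster than $\e^{-c\sqrt T}$ & Theorem~\ref{thm:error}\\
\hline
Gevrey order $s\in(1,2)$, never elementary & $\e^{-cT^{1/s}}$ & \cite{Ing}, Corollary~\ref{cor:gevrey}\\
\hline
\end{tabular}
\caption{Decay rates of $E_T(\psi)$ for frequency windows that do not depend on $T$.}\label{tab}
\end{table}

The restriction to a fixed kernel cannot be dropped.
For instance, the choice $n=\lfloor\beta m/4\rfloor$ in \eqref{eq:upper} gives $E_T(\psi_n)=\mathcal O(16^{-n})$, which is exponential in $m=T-L$.
Note also that our lower bounds say nothing about formulas that contain non-elementary special functions or integrals.

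In summary, a single frequency window with a closed-form kernel can converge root-exponentially, with a perturbation error that stays bounded as $T\to\infty$.
For any faster order of convergence with frequency windows, one must either give up the closed form or let the window change with the truncation parameter.

\end{document}
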